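# Linear-Size Mixed-Integer Models for k-out-of-n Redundancy Allocation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Redundancy allocation can be posed as a mixed integer linear program (MILP) by sending flow through a binary decision diagram (BDD). A $k$-out-of-$n$ subsystem with non-identical components then needs on the order of $k(n-k+1)$ variables. We ask whether this many are necessary. For serially connected $k$-out-of-$n$ subsystems of independent components with rational reliabilities, we give an exact rational MILP with $O(n)$ variables and constraints per subsystem, for every $k$. Only the installation variables are integer. The coefficients are polynomials of high degree in the reliabilities, and we show that this is essential. For a single subsystem, every MILP whose data are affine in the reliabilities, and which is exact for a set of reliability vectors of positive measure, has at least $k(n-k+1)/33-1$ continuous variables, however many integer variables it uses. If $k$ is at least a fixed fraction of $n$, the smallest such MILP with data of degree at most $\delta$ has size $\Theta(n+k(n-k+1)/\delta)$. These results concern formulation size in exact arithmetic, not relaxation strength or solution time.

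## 1 Introduction

The reliability of a system is a nonlinear function of the decisions about which components to install. Sullivan [13] showed that it can nevertheless be maximized by an exact MILP, provided that the components are independent and the system is coherent and given by a BDD. His model has two flow variables for each BDD vertex. In its main application, a series of $k$-out-of-$n$ subsystems, each subsystem contributes $k(n-k+1)$ vertices.

Related exact models also follow a recursion for the reliability one state at a time. The probability chains of [10] handle series and parallel structures. Haus, Michini and Laumanns [5] derive MILPs of BDD size for stochastic programs with decision-dependent probabilities. Wu and Küçükyavuz [14] embed the recursion for a sum of Bernoulli variables, with quadratically many states, in a MILP for a covering problem. Yao, Fan and Krokhmal [15] instead expand the $k$-out-of-$n$ probability by inclusion–exclusion. We know of no earlier exact model of subquadratic size for, say, a majority system with non-identical components.

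Sullivan proposes studying the choice among BDDs. We ask a different question: *does an exact linear model have to be as large as the BDD at all?* The answer depends on how the component reliabilities may enter the coefficients.

If they may enter freely, linear size suffices (Theorem 1). Our model counts all functioning candidates, whether installed or not. Omitting a component forces a certain generating polynomial to vanish at a known point, which is a single linear equation. These equations, together with coefficients known in advance, determine the polynomial. The model has dense rows, but a variant has only a nearly linear number of nonzero coefficients (Theorem 2).

If the reliabilities must enter affinely, as they do in [13], the BDD model is essentially optimal (Theorem 3). This holds among all MILPs that are exact for a set of reliability vectors of positive measure. The bound is tight to a constant factor for one subsystem or for subsystems of equal shape, and to a logarithmic factor in general. For such equally shaped subsystems, with $k$ at least a fixed fraction of $n$, we determine the whole trade-off between size and coefficient degree up to constants (Corollary 3).

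Several of our tools are borrowed. Generating functions for $k$-out-of-$n$ systems are classical [1], and encoding a subset by the roots of a polynomial is familiar from the locator polynomials of coding theory. Lower bounds from the degree of a gradient map go back to Baur and Strassen [2]. The Bézout count in Lemma 4 adapts the argument by which Sheshadri [11] proved a quadratic lower bound on the determinantal complexity of power sums; see also Kumar and Volk [6]. For elementary symmetric polynomials, the degree of the gradient map is studied in [7], and a quadratic lower bound for layered algebraic branching programs is proved in [3]. What we add on this side is the passage from MILPs to such counts, the count for reliability polynomials, and the dependence on the coefficient degree.

### 1.1 Problem Definition

The candidate components form a set $C$, partitioned into subsystems $C_1,\dots,C_m$. Subsystem $i$ functions if at least $k_i$ of its installed components function. The system functions if every subsystem does. We use the following notation.

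DECISIONS AND RANDOM VARIABLES

$x_c$: equals 1 if component $c$ is installed and 0 if it is omitted

$A_c$: equals 1 if component $c$ functions (or would function if installed) and 0 otherwise

PARAMETERS

$p_c,\ q_c$: the probabilities $P[A_c=1]$ and $1-p_c$

$n_i$: the number $|C_i|$ of candidates in subsystem $i$, with $1\le k_i\le n_i$

$\kappa_i$: the smaller of $k_i$ and $n_i-k_i+1$

**Assumption 1.** The variables $A_c$ are independent, and $0<p_c<1$ for all $c$.

The redundancy allocation problem is to maximize

$$R(x)=\prod_{i=1}^m P\Big[\sum_{c\in C_i}A_cx_c\ge k_i\Big]\tag{1}$$

over a linearly constrained set $X\subseteq\{0,1\}^C$.

### 1.2 Model Notation and Properties

A *model* is a maximization MILP in $x$ and finitely many auxiliary variables, which may be continuous or integer. It is *exact at $p$* if, for every fixed $x\in\{0,1\}^C$, its optimal value is attained and equals $R(x)$. Appending the constraints of $X$ to an exact model formulates the allocation problem.

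The *size* of a model is its number of variables (including $x$) plus its number of constraints. Bounds on auxiliary variables count as constraints.

A model of *degree $\delta$*, for an integer $\delta\ge1$, has a fixed list of variables and constraints. All its data, including the objective and right-hand sides, are real polynomials in $p$ of total degree at most $\delta$.

The BDD of [13] has

$$|V|=\sum_{i=1}^m k_i(n_i-k_i+1)=\sum_{i=1}^m\kappa_i(n_i-\kappa_i+1)\tag{2}$$

vertices. The associated model has $2|V|$ nonnegative continuous variables and $3|V|$ further constraints. It has degree 1 and is exact at every $p$ [13, Theorem 1].

## 2 Model Development

We first treat one subsystem, writing $C$, $n$ and $k$ without the index $i$. Put $D=n-k$. For binary $x$, let $T=\{c:x_c=0\}$ be the set of omitted components, and let $\tau=|T|$. Define

$$Y=\sum_{c\in C}A_c,\qquad Y_x=\sum_{c\in C}A_cx_c,\qquad G_T(z)=\prod_{c\in T}(q_c+p_cz).$$

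For $j=0,\dots,D$, let

$$f_j=P[Y=k+j],\qquad \pi^x_j=P[Y=k+j,\ Y_x\ge k].$$

The numbers $f_j$ do not depend on $x$, and $\sum_j\pi_j^x$ is the reliability of the subsystem. We identify a vector $\pi=(\pi_0,\dots,\pi_D)$ with the polynomial $\pi(z)=\sum_j\pi_jz^j$. The model rests on the following characterization.

**Lemma 1.** For every real $\theta$, the vector $\pi=\theta\pi^x$ is the only one such that

1. $\pi_j=\theta f_j$ whenever $\tau\le j\le D$, and
2. $G_T(z)$ divides $\pi(z)$.

*Proof.* If $Y=k+j$ with $j\ge\tau$, then $Y_x\ge Y-\tau\ge k$. This gives the first condition. Because $Y-Y_x$ is independent of $Y_x$ and has generating function $G_T$,

$$\pi^x(z)=\mathbb E\big[z^{Y-k}\mathbf 1\{Y_x\ge k\}\big]=G_T(z)\,\mathbb E\big[z^{Y_x-k}\mathbf 1\{Y_x\ge k\}\big].$$

The last factor is a polynomial, which gives the second condition. The difference of two solutions has degree less than $\tau$ and is divisible by $G_T$, which has degree $\tau$. It is therefore zero. □

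The first condition requires us to count omitted components. This can be done without new integer variables.

**Lemma 2.** Let $E$ be a list of components, with repetitions allowed. There is a system of $O(|E|)$ linear constraints in $x$ and $O(|E|)$ continuous variables with the following properties. Its data are integer constants, and each constraint involves at most three variables. For binary $x$ it has a unique solution. In that solution, a designated variable $u_l(E)$, for each $1\le l\le|E|$, equals 1 if at least $l$ entries of $E$ are omitted and 0 otherwise.

*Proof.* The required values are the bits $1-x_c$ in sorted order. They are computed by a Boolean circuit with $O(|E|)$ NOT gates and two-input AND gates [9]: add the bits in a binary tree, then convert the sum from binary to unary. Represent a NOT gate with input $a$ by $g=1-a$. Represent an AND gate with inputs $a,b$ by

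$$g\ge0,\qquad g\le a,\qquad g\le b,\qquad g\ge a+b-1.$$

By induction along the circuit, binary $x$ forces every gate variable to its Boolean value. □

A *type* is a maximal set $E$ of components in the subsystem with a common reliability $p_E$. Put $q_E=1-p_E$ and $\zeta_E=-q_E/p_E$. The points $\zeta_E$ are distinct, and $\zeta_E$ has multiplicity $|T\cap E|$ as a root of $G_T$. For $0\le l<\min\{|E|,D+1\}$, define the linear form

$$\Lambda_{E,l}(\pi)=\sum_{j=l}^{D}\binom jl(-q_E)^{j-l}p_E^{D-j}\pi_j=p_E^{D-l}\,\frac{\pi^{(l)}(\zeta_E)}{l!}.\tag{3}$$

The *block* of the subsystem has an input variable $\theta$ and an output variable $\theta'$. It consists of the systems of Lemma 2 for $C$ and for each type, together with

$$0\le\pi_j\le f_j\theta,\qquad j=0,\dots,D,\tag{4a}$$

$$\pi_j\ge f_j\theta-u_{j+1}(C),\qquad j=0,\dots,D,\tag{4b}$$

$$\pm\Lambda_{E,l}(\pi)\le\binom Dl\big(1-u_{l+1}(E)\big),\qquad\text{for all }E,\ l,\tag{4c}$$

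$$\theta'=\sum_{j=0}^D\pi_j.\tag{4d}$$

Model (4) has one block for each subsystem $i$, with input $\theta_{i-1}$ and output $\theta_i$. We set $\theta_0=1$ and maximize $\theta_m$.

**Theorem 1.** Model (4) is exact, has size $O(|C|)$, and has no integer variables other than $x$. If $p$ is rational, its data are rational and can be computed in polynomial time.

*Proof.* Fix binary $x$ and a block with input $\theta\in[0,1]$. We claim that the only feasible $\pi$ is $\theta\pi^x$.

Suppose $\pi$ is feasible. For $j\ge\tau$ we have $u_{j+1}(C)=0$, so (4a) and (4b) give $\pi_j=\theta f_j$. For $l<|T\cap E|$ we have $u_{l+1}(E)=1$. Hence $\pi^{(l)}(\zeta_E)=0$, by (4c) if $l\le D$ and trivially if $l>D$. Thus $G_T$ divides $\pi$, and Lemma 1 gives $\pi=\theta\pi^x$.

Conversely, $\theta\pi^x$ satisfies (4a) by definition, and it satisfies the equations above by Lemma 1. The remaining constraints (4b) have nonpositive right-hand sides. The remaining constraints (4c) hold because $\theta\pi^x$ is nonnegative with sum at most 1, while each coefficient in (3) has absolute value at most $\binom Dl$. This proves the claim.

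Each block therefore multiplies its input by the reliability of its subsystem. By induction, every $\theta_i$ lies in $[0,1]$ and $\theta_m=R(x)$.

A block has $D+1\le n$ variables $\pi_j$, at most $\sum_E|E|=n$ forms (3), and counting systems of total size $O(n)$. The $f_j$ are coefficients of $\prod_c(q_c+p_cz)$. They and the coefficients in (3) are computable in polynomial time. □

The rows (4c) are dense. They can be made sparse at the price of a polylogarithmic factor in size.

**Theorem 2.** Let $\bar n=\max\{4,n_1,\dots,n_m\}$. For rational $p$, one can construct in polynomial time an exact rational model, with no integer variables other than $x$, whose size and number of nonzero coefficients are $O(|C|\log^2\bar n\,\log\log\bar n)$.

*Proof.* Apart from (4c), a block has $O(n)$ nonzero coefficients. We compute all the forms (3) from $\pi$ by a sequence of additions, subtractions and multiplications by rational constants. Each step becomes one free continuous variable and one equation with at most three nonzero coefficients.

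We use two standard facts [4, Chapters 8 and 9]. Polynomials of degree at most $d$ over $\mathbb Q$ can be multiplied by a bilinear algorithm with $O(d\log d\log\log d)$ operations, so all steps are linear when one factor is fixed. Division with remainder by a fixed monic polynomial reduces to two such multiplications and a subtraction.

Place the types at the leaves of a binary tree of depth $O(\log\bar n)$. Attach to each node the product of $(z-\zeta_E)^{|E|}$ over the leaves below it. Taking remainders down the tree yields $\pi\bmod(z-\zeta_E)^{|E|}$ for every $E$. Divide this remainder by $(z-\zeta_E)^{\lceil|E|/2\rceil}$, and continue halving on both quotient and remainder. This yields the Taylor coefficients $\pi^{(l)}(\zeta_E)/l!$ for $l<|E|$, and hence the forms (3).

There are $O(\log\bar n)$ levels, and the polynomials on each level have total degree $O(n)$. The constants are obtained in polynomial time from the fixed divisors. □

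When components are highly reliable, the maximization makes the counting unnecessary.

**Corollary 1.** Suppose that the reliabilities within each subsystem are distinct, and that $\sum_{c\in T}q_c/p_c\le1$ whenever $T\subseteq C_i$ and $|T|\le n_i-k_i$. Then the model remains exact if each block is replaced by

$$0\le\pi_j\le f_j\theta\ \ (0\le j\le D),\qquad \pm\sum_{j=0}^D(-q_c)^jp_c^{D-j}\pi_j\le x_c\ \ (c\in C),\qquad\theta'=\sum_{j=0}^D\pi_j.\tag{5}$$

*Proof.* These constraints relax (4), so the value $R(x)$ is feasible. It suffices to show that they imply $\pi(1)\le\theta\pi^x(1)$. They force $G_T$ to divide $\pi$, so $\pi=0$ if $\tau>D$.

Otherwise, let $Q_j$ be the polynomial quotient of $z^j$ by $G_T$. Since $G_T(1)=1$,

$$\pi(1)=\sum_{j=\tau}^D\pi_jQ_j(1),\qquad Q_j(1)=\Big(\prod_{c\in T}p_c\Big)^{-1}\sum_{l=0}^{j-\tau}(-1)^lh_l.$$

Here $h_l$ is the sum of all monomials of degree $l$ in the numbers $q_c/p_c$, $c\in T$, with $h_0=1$. We have $0\le h_{l+1}\le h_1h_l\le h_l$, so $Q_j(1)\ge0$. Therefore $\pi(1)\le\theta\sum_{j\ge\tau}f_jQ_j(1)$. By Lemma 1, the right-hand side is $\theta\pi^x(1)$. □

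**Example 1.** Take a 2-out-of-4 system with $p=(\frac12,\frac23,\frac34,\frac45)$, so that $(f_0,f_1,f_2)=(35,50,24)/120$.

If only component 1 is omitted, Model (4) fixes $\pi_1=f_1$ and $\pi_2=f_2$ and imposes $\pi(-1)=0$. Hence $\pi=(26,50,24)/120$, and the reliability is $5/6$.

If components 1 and 2 are omitted, it fixes $\pi_2=f_2$ and imposes $\pi(-1)=\pi(-\frac12)=0$. Hence $\pi=(12,36,24)/120$, and the reliability is $3/5=p_3p_4$.

**Example 2.** Corollary 1 applies to a 90-out-of-100 system with distinct reliabilities of at least $10/11$. Model (5) has 12 continuous variables and 212 constraints other than nonnegativity. The BDD model has 1980 continuous variables and 2970 such constraints.

The construction also covers weighted and multi-state components.

**Corollary 2.** Let the $A_c$ in (1) be independent nonnegative integer random variables with rational distributions, where $A_c$ has largest possible value $w_c\ge1$. Suppose $1\le k_i\le\sum_{c\in C_i}w_c$. Then $R$ has an exact rational model of size $O(\sum_cw_c)$ with no integer variables other than $x$.

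*Proof.* Consider one subsystem, and let $g_c(z)=\mathbb E[z^{A_c}]$. Lemma 1 and its proof hold with $D=\sum_cw_c-k$, $\tau=\sum_{c\in T}w_c$ and $G_T=\prod_{c\in T}g_c$. In (4b), use the list containing each $c$ exactly $w_c$ times.

For each monic irreducible factor $\psi\in\mathbb Q[z]$ of $\prod_cg_c$, let the list $E_\psi$ contain $c$ as often as $\psi$ divides $g_c$. Expand $\pi=\sum_lr_l\psi^l$ with $\deg r_l<\deg\psi$. The coefficients of $r_l$ are rational linear forms in $\pi$. The polynomial $G_T$ divides $\pi$ exactly when, for every $\psi$, we have $r_l=0$ whenever $u_{l+1}(E_\psi)=1$.

Use these forms in (4c), replacing $\binom Dl$ by the largest absolute coefficient of the form. There are $\sum_\psi|E_\psi|\deg\psi=\sum_cw_c$ of them, and the proof of Theorem 1 applies. □

## 3 Lower Bounds for Models of Low Degree

We return to binary components and to the whole system. The data of Model (4) have degree up to $\max_in_i$ in $p$, whereas those of the BDD model are affine. We now show that a small model must have high degree. For integers $t\ge1$, define

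$$N_t=\sum_{i:\kappa_i\ge t}(n_i-\kappa_i+1),\qquad\omega=\max_t\ tN_t.$$

By (2), $|V|=\sum_tN_t$. Hence $\omega=|V|$ if all $\kappa_i$ are equal, and in general $\omega\ge|V|/(1+\ln\max_i\kappa_i)$.

Throughout this section, fix a model of degree $\delta$ that is exact at every $p$ in a set of positive Lebesgue measure. Let $\mu$ be the smaller of its number of continuous variables and its number of constraints. Let $F(p)=\prod_iF_i(p)$ be the polynomial giving the system reliability when every component is installed, with $F_i$ the factor of subsystem $i$.

**Lemma 3.** For some $s\le\mu$, there are an $s\times s$ matrix $B$, vectors $b$ and $\gamma$, and a scalar $\gamma_0$, all with polynomial entries of degree at most $\delta$, such that $\det B\not\equiv0$ and

$$F=\gamma_0+\gamma^\top B^{-1}b.\tag{6}$$

*Proof.* Set $x=(1,\dots,1)$, take $p$ at which the model is exact, and fix the auxiliary integer variables at optimal values. The remaining linear program attains its optimum on a minimal face of its feasible region. A minimal face is an affine space, defined by holding some $s$ linearly independent constraints at equality. Choose $s$ columns that form a nonsingular submatrix $B(p)$ of these rows, and set the other continuous variables to zero. This selects a point of the face. Thus $s\le\mu$, and (6) holds at $p$.

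There are only countably many choices of integer values, rows and columns. One choice therefore serves for a set of $p$ that is not null. On that set, the polynomial $(F-\gamma_0)\det B-\gamma^\top\operatorname{adj}(B)\,b$ vanishes, so it vanishes identically. □

Identity (6) allows us to take $p$ complex. For $J\subseteq C$, define a map $\Gamma_J$ on $\{p\in\mathbb C^C:F(p)\ne0\}$ by

$$\Gamma_J(p)_c=\begin{cases}\partial_cF(p)/F(p)&\text{if }c\in J,\\ p_c&\text{otherwise,}\end{cases}$$

where $\partial_c=\partial/\partial p_c$. A *$J$-fiber* of $F$ is a finite set on which $\Gamma_J$ is defined and constant, and at each point of which $\Gamma_J$ has a nonsingular Jacobian. Fibers of $F_i$ are defined in the same way. We show that a small model permits only small fibers, and then that $F$ has a large one.

We use the multihomogeneous Bézout theorem [8], [12, Chapter 8] in the following form. Consider a square polynomial system whose unknowns fall into three groups of sizes $a_1,a_2,a_3$. Suppose equation $j$ has degree at most $d_{jl}$ in group $l$. Then the number of isolated complex solutions is at most the coefficient of $\alpha_1^{a_1}\alpha_2^{a_2}\alpha_3^{a_3}$ in $\prod_j(d_{j1}\alpha_1+d_{j2}\alpha_2+d_{j3}\alpha_3)$.

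**Lemma 4.** Let $Z$ be a $J$-fiber of $F$, with $N=|J|\ge1$. Put $N'=0$ if $\delta=1$ and $N'=N$ otherwise. Then

$$|Z|^{1/N}\le\frac{2e\delta\,(2s+1+N')}{N}.$$

*Proof.* Let $g$ be the value of $\Gamma_J$ on $Z$. The local inverses of $\Gamma_J$ at the points of $Z$ are defined on a common small ball around $g$ and have disjoint open images. The composition of $\det B$ with each inverse is holomorphic and not identically zero. After moving $g$ slightly, we may therefore assume that $\det B\ne0$ on $Z$.

Let $\mathbf e$ be the last unit vector of $\mathbb C^{s+1}$, and define

$$M=\begin{pmatrix}B&-b\\ \gamma^\top&\gamma_0\end{pmatrix},\qquad\text{so that}\qquad\det M=F\det B.\tag{7}$$

Fix $p_c=g_c$ for $c\notin J$. With $\bar y=(y,1)$, consider the following square system in $(p_c)_{c\in J}$, $y\in\mathbb C^s$ and $v\in\mathbb C^{s+1}$:

$$By=b,\qquad v^\top M=\mathbf e^\top,\qquad v^\top(\partial_cM)\bar y=g_c\quad(c\in J).\tag{8}$$

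Near a point of $Z$, both $B$ and $M$ are invertible. The first two groups of equations then determine $y$ and $v$ as functions of $p$, and $M\bar y=F\mathbf e$. Multiplying this identity by $v^\top$ gives $v^\top\mathbf e=1/F$. Differentiating it and then multiplying by $v^\top$ gives

$$v^\top(\partial_cM)\bar y+\mathbf e^\top\partial_c\bar y=\partial_cF/F.$$

The last entry of $\bar y$ is constant, so the second term vanishes. Locally, the third group in (8) thus says that $\Gamma_J(p)=g$. Each point of $Z$ therefore gives a different isolated solution of (8).

By Bézout's theorem, $|Z|$ is at most the coefficient of $\alpha_1^N\alpha_2^s\alpha_3^{s+1}$ in

$$(\delta\alpha_1+\alpha_2)^s\,(\delta\alpha_1+\alpha_3)^{s+1}\,\big((\delta-1)\alpha_1+\alpha_2+\alpha_3\big)^N.$$

A contributing term takes $\alpha_1$ from $N$ of the $2s+1+N'$ factors that contain it, each time with weight at most $\delta$. The other factors then offer at most $2^N$ choices. Hence $|Z|\le(2\delta)^N\binom{2s+1+N'}{N}$, and $\binom aN\le(ea/N)^N$ completes the proof. □

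**Lemma 5.** If $\kappa_i\ge2$, then $F_i$ has a $J$-fiber $Z$ with $J\subseteq C_i$, $|J|\ge n_i-\kappa_i+1$ and $|Z|\ge(\kappa_i/3)^{|J|}$.

*Proof.* Write $n,k,\kappa$ for $n_i,k_i,\kappa_i$. Put $d=\kappa-1$, $r=\lfloor n/d\rfloor$ and $N=rd$. Since $n\ge2\kappa-1$, we have $r\ge2$. Also $N>n-d=n-\kappa+1$. Choose any $N$ components as $J$, and let $\sigma(\xi)$ be the elementary symmetric polynomial of degree $\kappa$ in $(\xi_c)_{c\in J}$.

*Step 1: many points with the same gradient.* Let $\Omega$ consist of the vectors with first entry 1 that are formed by concatenating $r$ orderings of the $d$th roots of unity. Stirling's inequality gives

$$d!=\frac{\kappa!}{\kappa}\ge\frac{\sqrt{2\pi\kappa}}{e}\Big(\frac\kappa e\Big)^d\ge\sqrt\kappa\,\Big(\frac\kappa3\Big)^d,$$

because $d\ge1$ and $3\sqrt{2\pi}>e^2$. Hence $|\Omega|=(d!)^r/d\ge(\kappa/3)^N$.

For $\xi\in\Omega$ we have $\prod_c(1-\xi_cz)=(1-z^d)^r$. Writing $[z^j]$ for coefficient extraction, we obtain

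$$\partial_c\sigma(\xi)=(-1)^d[z^d]\frac{(1-z^d)^r}{1-\xi_cz}=(-1)^d(1-r).$$

Thus $\nabla\sigma$ is constant on $\Omega$. For $c\ne c'$,

$$\partial_c\partial_{c'}\sigma(\xi)=(-1)^{d-1}[z^{d-1}]\frac{(1-z^d)^r}{(1-\xi_cz)(1-\xi_{c'}z)}=(-1)^{d-1}\sum_{j=0}^{d-1}\xi_c^j\xi_{c'}^{d-1-j}.$$

The last sum is 0 if $\xi_c\ne\xi_{c'}$ and $d\xi_c^{d-1}$ otherwise. The diagonal of the Hessian is zero. After equal coordinates are grouped, the Hessian is block diagonal, and each block is a nonzero multiple of the $r\times r$ matrix $\mathbf 1\mathbf 1^\top-I$. That matrix has eigenvalues $r-1$ and $-1$, so the Hessian is nonsingular on $\Omega$.

*Step 2: the logarithmic gradient.* We next find a set $\Omega'$ of $|\Omega|$ points on which $\nabla\sigma/\sigma$ is defined, is constant, and has a nonsingular Jacobian. No two points of $\Omega$ are proportional. As in Lemma 4, move the common gradient slightly, to a value $g$, so that $\sigma\ne0$ at all the corresponding nearby points $\xi$. These points remain pairwise non-proportional and have nonsingular Hessians.

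Let $\Omega'$ consist of the points $\eta=\xi/\sigma(\xi)$, which are distinct. By homogeneity, $\nabla\sigma(\eta)/\sigma(\eta)=\nabla\sigma(\xi)=g$, and the Hessian $H$ of $\sigma$ at $\eta$ is nonsingular. Euler's identities give $H\eta=d\,\nabla\sigma$ and $\eta^\top\nabla\sigma=\kappa\sigma$. The Jacobian determinant of $\nabla\sigma/\sigma$ at $\eta$ is therefore

$$\sigma^{-N}\det H\,\Big(1-\frac{\nabla\sigma^\top H^{-1}\nabla\sigma}{\sigma}\Big)=\sigma^{-N}\det H\,\Big(1-\frac\kappa d\Big)\ne0.$$

*Step 3: transfer to $F_i$.* At least one of the following cases applies. In both, $\rho$ denotes a polynomial.

(a) If $\kappa=n-k+1$, put $p_c=1-\varepsilon\xi_c$ on $J$ and $p_c=1$ elsewhere. The subsystem fails when at least $\kappa$ components fail, so $F_i=1-\varepsilon^\kappa(\sigma(\xi)+\varepsilon\rho(\varepsilon,\xi))$. The map $\Psi=-\varepsilon^{-\kappa}\nabla_\xi F_i/F_i$ extends holomorphically to $\varepsilon=0$, where it equals $\nabla\sigma$.

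(b) If $\kappa=k$, put $p_c=\varepsilon\xi_c$ on $J$ and $p_c=0$ elsewhere. Then $F_i=\varepsilon^\kappa(\sigma(\xi)+\varepsilon\rho(\varepsilon,\xi))$. Near $\Omega'$, the map $\Psi=\nabla_\xi F_i/F_i$ extends holomorphically to $\varepsilon=0$, where it equals $\nabla\sigma/\sigma$.

Apply the implicit function theorem at the points of $\Omega$ in case (a), and at those of $\Omega'$ in case (b). For small $\varepsilon\ne0$, we obtain $|\Omega|$ distinct points at which $F_i\neq0$ and $\Psi(\varepsilon,\cdot)$ takes a common value with nonsingular Jacobian. Up to a nonzero constant factor and an invertible affine change of variables, $\Psi(\varepsilon,\cdot)$ is the $J$-part of $\Gamma_J$. The other coordinates of $\Gamma_J$ are the fixed $p_c$, so its Jacobian is block triangular and nonsingular. These points give the required fiber. □

**Theorem 3.** Suppose a model of degree $\delta$ is exact on a set of reliability vectors of positive measure. Then its number of continuous variables and its number of constraints are each at least

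$$\frac{\omega}{33\delta}-|C|.$$

If $\delta=1$, each is at least $\omega/33-1$. No bound on the number or range of integer variables is assumed.

*Proof.* Choose $t$ with $\omega=tN_t$, and suppose first that $t\ge2$. For each subsystem with $\kappa_i\ge t$, take the fiber of Lemma 5. In all other subsystems, set $p_c=1$. Because $\partial_cF/F=\partial_cF_i/F_i$ for $c\in C_i$, the Cartesian product is a $J$-fiber of $F$, where $J$ is the union of the chosen sets. It has $N=|J|\ge N_t$ and at least $(t/3)^N$ points. Lemma 4 yields

$$s\ge\frac{tN_t}{12e\delta}-\frac{1+N'}2.$$

Both bounds follow, since $12e<33$, $N'\le|C|$, and $N'=0$ when $\delta=1$.

Now suppose $t=1$, so that $\omega\le|C|$. The coefficient of $\prod_{c\in C_i}p_c$ in $F_i$ is $(-1)^{n_i-k_i}\binom{n_i-1}{k_i-1}\ne0$, and hence $\deg F=|C|$. By (7), $\delta(s+1)\ge\deg\det M\ge|C|\ge\omega$, which implies both bounds. □

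Among the degree-1 models covered by Theorem 3, the model of [13] thus has minimum size up to an absolute constant whenever the $\kappa_i$ are equal. For arbitrary subsystems, it is within a factor $O(1+\log\max_i\kappa_i)$ of the minimum.

## 4 Trading Size for Degree

Theorem 3 leaves room for the size to fall in inverse proportion to the degree. We obtain such a decrease by splitting the coefficients of Model (4) into pieces of low degree.

**Theorem 4.** Fix $\delta\ge1$ and a partition of each subsystem. There is a model of degree $\delta$ and size

$$O\Big(|C|+\frac1\delta\sum_{i=1}^mn_i(n_i-k_i+1)\Big),$$

with no integer variables other than $x$, that is exact at every $p$ whose types are the given parts.

*Proof.* Consider one block, in the notation of Section 2. Only the terms $f_j\theta$ and $\Lambda_{E,l}(\pi)$ depend on $p$. We replace them by free continuous variables that are determined by equations with data of degree at most $\delta$.

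Split the subsystem into $K=\lceil n/\delta\rceil$ groups of at most $\delta$ components. Let $\beta_{b,l}$ be the probability of exactly $l$ failures in group $b$, a polynomial of degree at most $\delta$. Impose $y_{0,0}=\theta$, $y_{0,j}=0$ for $1\le j\le D$, and

$$y_{b,j}=\sum_{l=0}^j\beta_{b,l}\,y_{b-1,j-l},\qquad1\le b\le K,\quad0\le j\le D.$$

The event $Y=k+j$ is the event that exactly $D-j$ candidates fail, so $y_{K,D-j}=f_j\theta$. This uses $(K+1)(D+1)$ variables and equations.

Next fix $E$ and $l$, and put $L=D-l$. Let $a_j=\binom{j+l}{l}\pi_{j+l}$ for $0\le j\le L$, and let $a_j=0$ for $j>L$. Then $\Lambda_{E,l}(\pi)=p_E^L\sum_ja_j\zeta_E^j$. Set $\lambda_{\lfloor L/\delta\rfloor+1}=0$ and impose

$$p_E^\delta\lambda_b=(-q_E)^\delta\lambda_{b+1}+\sum_{j=0}^{\delta-1}p_E^{\delta-j}(-q_E)^ja_{b\delta+j},\qquad0\le b\le\lfloor L/\delta\rfloor.$$

After division by $p_E^\delta>0$, this is Horner's rule in steps of length $\delta$. Hence $\lambda_0=\sum_ja_j\zeta_E^j$. A further $\lceil L/\delta\rceil$ equations multiply $\lambda_0$ by $p_E^L$, using at most $\delta$ factors at a time.

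Each of the at most $n$ forms thus costs $O(1+D/\delta)$ variables and equations. The block has size $O(n+n(D+1)/\delta)$, and exactness follows from Theorem 1. □

**Corollary 3.** Fix $\alpha>0$. Suppose that $k_i\ge\alpha n_i$ for all $i$ and that all $\kappa_i$ are equal (as they are when $m=1$). Then, for every $\delta\ge1$, the minimum size of a model of degree $\delta$ that is exact at all $p$ with distinct entries is

$$\Theta\Big(|C|+\frac{|V|}{\delta}\Big),$$

with constants depending only on $\alpha$. The same holds if exactness is required only on some set of positive measure.

*Proof.* Apply Theorem 4 with singleton types, and use $\sum_in_i(n_i-k_i+1)\le|V|/\alpha$. For the lower bound, $\omega=|V|$, so Theorem 3 shows that the size is at least $|C|+\mu\ge\max\{|C|,|V|/(33\delta)\}$. □

For a majority system on $n$ candidates, the minimum size is therefore $\Theta(n^2/\delta)$ throughout $1\le\delta\le n$. The BDD model and Model (4) attain the two ends of this range.

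## 5 Conclusions and Future Work

Serially connected $k$-out-of-$n$ subsystems with independent, non-identical components admit an exact MILP whose size is linear in the number of components. The larger size of the BDD model is the price of coefficients that are affine in the reliabilities. For equally shaped subsystems, additional integer variables cannot reduce that price by more than a constant factor.

We have run no computational experiments, and we do not claim that Model (4) solves faster than the BDD model. Its equations have Vandermonde structure and can be very ill-conditioned, so exactness should not be expected under floating-point tolerances. We also prove nothing about its continuous relaxation. The lower bound does not apply to approximate models, or to models valid only on a null set of reliabilities, such as those for identical components.

Two gaps remain. When $k$ is much smaller than $n$, the best size at degree $\delta$ lies between the orders $n+nk/\delta$ and $n+n\min\{k,n/\delta\}$. These agree at $\delta=1$ and $\delta=n$, but not in between. When the $\kappa_i$ differ widely, Theorem 3 may lose a logarithmic factor against $|V|$. It would also be of interest to know whether an exact model with only $O(|C|)$ nonzero coefficients exists.

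## References

[1] R. E. Barlow and K. D. Heidtmann. Computing k-out-of-n system reliability. *IEEE Transactions on Reliability*, R-33:322–323, 1984.

[2] W. Baur and V. Strassen. The complexity of partial derivatives. *Theoretical Computer Science*, 22:317–330, 1983.

[3] P. Chatterjee, M. Kumar, A. She, and B. L. Volk. Quadratic lower bounds for algebraic branching programs and formulas. *Computational Complexity*, 31, 2022.

[4] J. von zur Gathen and J. Gerhard. *Modern Computer Algebra*. Cambridge University Press, third edition, 2013.

[5] U.-U. Haus, C. Michini, and M. Laumanns. Scenario aggregation using binary decision diagrams for stochastic programs with endogenous uncertainty. arXiv:1701.04055, 2017.

[6] M. Kumar and B. L. Volk. A quadratic lower bound on determinantal complexity. arXiv:2609.34462, 2026.

[7] M. Michałek, B. Sturmfels, C. Uhler, and P. Zwiernik. Exponential varieties. *Proceedings of the London Mathematical Society*, 112:27–56, 2016.

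[8] A. Morgan and A. Sommese. A homotopy for solving general polynomial systems that respects m-homogeneous structures. *Applied Mathematics and Computation*, 24:101–113, 1987.

[9] D. E. Muller and F. P. Preparata. Bounds to complexities of networks for sorting and for switching. *Journal of the ACM*, 22:195–201, 1975.

[10] J. R. O'Hanley, M. P. Scaparra, and S. García. Probability chains: A general linearization technique for modeling reliability in facility location and related problems. *European Journal of Operational Research*, 230:63–75, 2013.

[11] K. Sheshadri. A fully Lean-verified quadratic lower bound on the border determinantal complexity of $x_1^n+\cdots+x_n^n$ over $\mathbb C$, including the symmetric and exact models. arXiv:2606.13628, 2026.

[12] A. J. Sommese and C. W. Wampler. *The Numerical Solution of Systems of Polynomials Arising in Engineering and Science*. World Scientific, 2005.

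[13] K. M. Sullivan. Mixed-integer linear models for reliable system design. Manuscript, University of Arkansas, June 2014.

[14] H.-H. Wu and S. Küçükyavuz. Chance-constrained combinatorial optimization with a probability oracle and its application to probabilistic partial set covering. arXiv:1708.02505, 2017.

[15] S. Yao, N. Fan, and P. Krokhmal. Chance-constrained set multicover problem. arXiv:2411.04237, 2024.
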